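# A Short Consistency Proof for the Risk Formulation of Simulation Optimization with Regular Input Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The risk formulation of simulation optimization applies a risk measure to the mean response under the posterior distribution of an unknown input parameter. Zhou and Xie 2015 state that, for a compact parameter set and a continuous response, this objective converges to the true one at each fixed decision. Their proof quotes posterior consistency without the regularity conditions it needs. We give a short, self-contained proof for the expectation, mean-variance, VaR and CVaR formulations (risk level in $(0,1)$), with almost sure convergence. The regularity we assume is weak continuity of the input model and Kullback–Leibler support of the prior at the true parameter. Two examples show that the statement is false if either condition is deleted. The proof averages over the prior, selects a single parameter, and changes measure once. It needs no hypothesis tests, no uniform law of large numbers, and no lower bound on the normalizing constant of the posterior.

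## 1 INTRODUCTION

Let $h(x,\xi)$ be the simulated cost of a decision $x$ under a random input $\xi$. The problem of interest is

$$\min_{x\in\mathscr X} H(x)=E_\xi[h(x,\xi)]. \tag{1}$$

Suppose the distribution of $\xi$ is known only up to a parameter $\theta$, whose true value $\theta^c$ must be learned from data. Zhou and Xie 2015 replace $H(x)$ by a risk measure of the mean response under the posterior distribution of $\theta$. Their main theorem says that this replacement has no effect in the limit of infinite data. Their proof leaves two questions.

- First, which hypotheses does the theorem need? Regularity conditions are mentioned in their discussion of the posterior, but are missing from the numbered assumptions. Those assumptions alone do not imply the conclusion, so any correct proof must add something. We add weak continuity of the model and the usual Kullback–Leibler (KL) support condition.

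- Second, how much work does a complete proof take? Nearly all of the difficulty lies in the concentration of the posterior, which Zhou and Xie quote as a lemma. The standard proofs of concentration estimate the numerator and the denominator of Bayes' formula separately.

Our main purpose is to show that the denominator does not have to be estimated. When we average over the prior, it cancels exactly. The resulting bound holds at almost every parameter, and hence at some parameter close to $\theta^c$ in KL divergence. An ordinary likelihood ratio then carries the bound from that one parameter to $\theta^c$. The contribution is this proof: the conclusion itself can also be deduced from the theorem of Schwartz 1965.

Section 2 reviews earlier proofs. Section 3 sets up the risk formulation and proves its consistency. Section 4 gives the two counterexamples, and Section 5 concludes.

## 2 Literature Review

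Zhou and Xie 2015 obtain convergence in probability by quoting posterior consistency from Appendix B of Gelman et al. 2014. Wu, Zhu, and Zhou 2018 obtain almost sure convergence. They assume KL support and the existence of uniformly consistent tests, and quote Schwartz 1965. Shapiro, Zhou, and Lin 2023 argue directly from a uniform law of large numbers. They allow a misspecified model, but need a positive continuous likelihood, an integrable envelope for its logarithm, and a prior density bounded above and away from zero. Bariletto, Flores, and Walker 2025 stress that parametric consistency needs much less, namely Schwartz's theorem and a form of identifiability.

The shortest complete routes we know therefore pass through a proof of Schwartz's theorem, which has two parts. One shows that the denominator of Bayes' formula, divided by the true likelihood, is not exponentially small. The other shows that the numerator over a bad set is exponentially small on the same scale. The second part is done with tests and Hoeffding's inequality, e.g., Ghosh and Ramamoorthi 2003; with martingales, e.g., Walker 2004; or by induction on Hellinger affinities of mixtures, e.g., Choi and Ramamoorthi 2008. Kleijn 2017 instead bounds the posterior by a test under a local prior mixture, and transfers the bound to $\theta^c$ by "remote contiguity". This still requires comparing a mixture likelihood with the true one.

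Kleijn's argument is the closest to ours. His Lemma 2.2 rests on the cancellation in (3) below, and his Example 3.2 compares the truth with a single distribution that is close in KL divergence. Passing from a prior average to almost every parameter goes back to Doob 1949. Choi and Ramamoorthi 2008 (Lemma 5.1) select one parameter from a KL neighborhood in order to transfer a null set. The exponential weight we use is the device of Chernoff 1952, and the bound on CVaR by a mean absolute deviation appears in Wu, Zhu, and Zhou 2018. What we have not found elsewhere is the combination: selecting one parameter at which an exponentially weighted series of posterior masses has finite mean, which removes both the tests and the estimate of a mixture likelihood.

## 3 Risk Formulation of Simulation Optimization

Let $\{f(\cdot;\theta),\theta\in\Theta\}$ be probability densities on $\mathbb R^m$ with respect to a $\sigma$-finite measure $\mu$, jointly measurable in $(\xi,\theta)$. Let $\pi$ be the prior. We write $E^\theta$ for expectation when $\xi,\xi_1,\xi_2,\ldots$ are i.i.d. with density $f(\cdot;\theta)$, and $E^c$ for $E^{\theta^c}$. "Almost surely" (a.s.) always refers to $\theta^c$.

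Given data $\phi=(\xi_1,\ldots,\xi_n)$, the posterior is

$$P_n(A)=\frac1{m_n(\phi)}\int_A\prod_{i=1}^n f(\xi_i;\theta)\,\pi(d\theta),\qquad m_n(\phi)=\int_\Theta\prod_{i=1}^n f(\xi_i;u)\,\pi(du). \tag{2}$$

Set $P_n=\pi$ if $m_n$ is zero or infinite. Since $m_n$ integrates to one, it is finite $\mu^n$-almost everywhere. So for every measurable $W(\phi)\ge0$, Tonelli's theorem gives

$$\int_\Theta E^u[P_n(A)W]\,\pi(du)=\int P_n(A)\,W\,m_n\,d\mu^n=\int_A E^\theta[W]\,\pi(d\theta). \tag{3}$$

Fix $x\in\mathscr X$. Let $l(\theta)=E^\theta[h(x,\xi)]$ be the response, and let $G_n$ be its distribution under $P_n$. The objective of the risk formulation is $H_n^\rho(x)=\rho(L)$, where $L$ has distribution $G_n$. With $E_n$ denoting expectation under $G_n$, the four choices of $\rho$ in Zhou and Xie 2015 are:

- expectation, $E_n[L]$;
- mean-variance, $E_n[L]+a\,\mathrm{Var}_n[L]$, where $a>0$;
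- Value-at-Risk (VaR), $v_n=\inf\{y:G_n((-\infty,y])\ge\alpha\}$;
- Conditional Value-at-Risk (CVaR), $E_n[L\mid L\ge v_n]$.

Here $0<\alpha<1$. At $\alpha=1$, VaR is the worst case over the posterior support, which need not shrink.

### 3.1 Consistency of the risk formulation

The first two assumptions are those of Zhou and Xie. The third makes the regularity explicit, in terms of the KL divergence

$$K(\theta)=E^c\left[\log\frac{f(\xi;\theta^c)}{f(\xi;\theta)}\right]\in[0,\infty].$$

**Assumption 1** $\Theta$ is compact, and $\pi$ gives positive mass to every neighborhood of $\theta^c$.

**Assumption 2** The response $l$ is continuous, and the posterior is a continuous distribution.

**Assumption 3** (a) For every bounded continuous $g$, the map $\theta\mapsto E^\theta[g(\xi)]$ is continuous. (b) For every $\delta>0$, $\pi\{\theta:K(\theta)<\delta\}>0$.

Part (a) holds whenever the likelihood is continuous in $\theta$, by Scheffé's lemma. Part (b) follows from Assumption 1 whenever $K$ is continuous at $\theta^c$. In particular, both hold for a correctly specified model under the conditions of Shapiro, Zhou, and Lin 2023. They also hold, given Assumption 1, for exponential interarrival times with a compact interval of positive rates. We do not assume identifiability, and we will not use continuity of the posterior.

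**Theorem 1** Under Assumptions 1–3, for each fixed $x\in\mathscr X$ the following hold almost surely, and hence in probability, as $n\to\infty$:

(i) $G_n(B)\to1$ for every neighborhood $B$ of $l(\theta^c)$;

(ii) $H^\rho_n(x)\to l(\theta^c)$ for each of the four choices of $\rho$.

The theorem rests on the following lemma. The only limit theorem in its proof is the strong law of large numbers: averages of i.i.d. integrable variables converge a.s. to their mean.

**Lemma 1** Under Assumption 3, every $t\in\Theta$ whose input distribution differs from the true one has an open neighborhood $A$ such that $P_n(A)\to0$ a.s.

*Proof.* First, we choose $A$. The two distributions differ, so they give different means to some bounded continuous $g$. Changing the sign of $g$ if necessary and adding a constant, we may assume $E^t[g]<0<E^c[g]$. At $\lambda=0$ the function $\lambda\mapsto E^t[e^{\lambda g}]$ has value $1$ and derivative $E^t[g]<0$. Hence, after multiplying $g$ by a small positive constant, $E^t[e^g]<r$ for some $r<1$. By Assumption 3(a),

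$$A=\{\theta:E^\theta[e^g]<r\}$$

is an open neighborhood of $t$.

Second, we choose one parameter. Put $T_n=g(\xi_1)+\cdots+g(\xi_n)$. By (3) and independence,

$$\int_\Theta\sum_{n\ge1}E^u\big[P_n(A)e^{T_n}\big]\,\pi(du)=\sum_{n\ge1}\int_A\big(E^\theta[e^g]\big)^n\,\pi(d\theta)\le\sum_{n\ge1}r^n<\infty. \tag{4}$$

So the series under the first integral is finite for $\pi$-almost every $u$. By Assumption 3(b), we can fix such a $u$ with $K(u)<E^c[g]$.

Last, we change measure from $u$ to $\theta^c$. Put

$$S_n=T_n+\sum_{i=1}^n\log\frac{f(\xi_i;u)}{f(\xi_i;\theta^c)}.$$

Cancelling the true density on the set where it is positive gives

$$E^c\Big[\sum_{n\ge1}P_n(A)e^{S_n}\Big]\le\sum_{n\ge1}E^u\big[P_n(A)e^{T_n}\big]<\infty.$$

Thus $P_n(A)e^{S_n}\to0$ a.s. By the strong law, $S_n/n\to E^c[g]-K(u)>0$ a.s., so $e^{S_n}\ge1$ eventually. Hence $P_n(A)\to0$ a.s. ∎

*Proof of Theorem 1.* Write $l^c=l(\theta^c)$. For $\varepsilon>0$, the set $C_\varepsilon=\{\theta:|l(\theta)-l^c|\ge\varepsilon\}$ is compact. Lemma 1 applies at each of its points, because equal input distributions have equal responses. Finitely many of the resulting neighborhoods cover $C_\varepsilon$, so $P_n(C_\varepsilon)\to0$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\ldots$ proves (i).

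For (ii), let $M=\max_\Theta|l-l^c|$ and $\Delta_n=E_n|L-l^c|$. Then $\Delta_n\le\varepsilon+MP_n(C_\varepsilon)$ for every $\varepsilon$, so $\Delta_n\to0$ a.s. The expectation and mean-variance cases follow from

$$|E_n[L]-l^c|\le\Delta_n,\qquad \mathrm{Var}_n[L]\le E_n[(L-l^c)^2]\le M\Delta_n.$$

The conditional mean of $L$ given an event of probability at least $\beta>0$ lies within $\Delta_n/\beta$ of $l^c$. By the definition of $v_n$, the events $\{L\le v_n\}$ and $\{L\ge v_n\}$ have probabilities at least $\alpha$ and $1-\alpha$. Therefore

$$l^c-\frac{\Delta_n}{\alpha}\le E_n[L\mid L\le v_n]\le v_n\le E_n[L\mid L\ge v_n]\le l^c+\frac{\Delta_n}{1-\alpha},$$

which settles VaR and CVaR together. ∎

The proof allows $G_n$ to have atoms. In that case CVaR is often defined instead as $\inf_s\{s+E_n[(L-s)^+]/(1-\alpha)\}$. This version converges too: it is at least $E_n[L]$, and taking $s=l^c$ bounds it by $l^c+\Delta_n/(1-\alpha)$.

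### 3.2 Other regularity conditions

Theorem 1 is now proved. The unstated regularity in Zhou and Xie 2015 can be read in other ways, so we record that the same argument accepts a standard substitute for either half of Assumption 3. Assumptions 1 and 2 remain in force.

First, replace 3(a) by the testing hypothesis of Wu, Zhu, and Zhou 2018: for each neighborhood $V$ of $\theta^c$ there are measurable $\psi_k(\xi_1,\ldots,\xi_k)\in[0,1]$ with $E^c[\psi_k]\to0$ and $\sup_{\theta\notin V}E^\theta[1-\psi_k]\to0$. Take $A=C_\varepsilon$ and $V=\Theta\setminus A$. Fix $k$ for which both errors are below $1/4$, and let $g=\frac12-\psi_k$. Then $E^c[g]>1/4$, and convexity of the exponential gives

$$E^\theta[e^g]\le\tfrac14e^{1/2}+\tfrac34e^{-1/2}<r:=0.9\qquad(\theta\in A).$$

Let $T_n$ be the sum of $g$ over the first $\lfloor n/k\rfloor$ disjoint blocks of $k$ observations. Then (4) holds with the exponent $n$ replaced by $\lfloor n/k\rfloor$. Choose $u$ as before, with $K(u)<1/(4k)$. Now $S_n/n\to E^c[g]/k-K(u)>0$, so $P_n(C_\varepsilon)\to0$ a.s., and (i) and (ii) follow. This recovers Theorem 3.1 of Wu, Zhu, and Zhou without quoting Schwartz's theorem.

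Second, 3(b) can fail when the support of $\xi$ moves with $\theta$. Replace it by

$$\frac1n\log\pi(U_n)\to0,\qquad U_n=\Big\{u:\int|f(\cdot;u)-f(\cdot;\theta^c)|\,d\mu\le n^{-2}\Big\}.$$

By (3), some $u_n\in U_n$ has $E^{u_n}[P_n(A)e^{T_n}]\le r^n/\pi(U_n)$. The joint densities of $\phi$ under $u_n$ and $\theta^c$ are within $1/n$ in $L^1$. The variable $P_n(A)I\{T_n\ge0\}$ is at most $1$ and at most $P_n(A)e^{T_n}$. Hence

$$E^c[P_n(A)]\le E^c[I\{T_n<0\}]+\frac1n+\frac{r^n}{\pi(U_n)}\to0,$$

where the first term vanishes in the limit because $E^c[g]>0$. So (i) and (ii) hold in probability. This transfer by total variation is Le Cam's; see Section 2.3 of Kleijn 2017.

## 4 Two Examples

We show that neither half of Assumption 3 can simply be deleted. In both examples $h(x,\xi)=\xi$, the model is identifiable, $\theta^c=0$ is an interior point of $\Theta$, and Assumptions 1 and 2 hold.

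**Case 1: 3(a) without 3(b).** Let $\Theta=[-1,3]$, with prior density proportional to $e^{-1/\theta^2}$. Let $\xi$ be uniform on $[\min(\theta,2-\theta),\,\theta+1]$. The endpoints are continuous in $\theta$ and at least $1$ apart, so 3(a) holds. The response is $l(\theta)=\min(\theta,1)+\frac12$, and the data are uniform on $[0,1]$.

For $|\theta|\le1$ the likelihood is the indicator of $\max_i\xi_i-1\le\theta\le\min_i\xi_i$. With probability at least $1-2(1-n^{-2/3})^n$, which tends to $1$, it vanishes whenever $n^{-2/3}<|\theta|\le1$. For $\theta\in[2,3]$ the likelihood is at least $5^{-n}$. On that event,

$$P_n([-1,1])\le\frac{2\exp(-n^{4/3})}{e^{-1/4}\,5^{-n}}\to0.$$

Thus $G_n(\{3/2\})\to1$ in probability, whereas $l(\theta^c)=1/2$. Both (i) and (ii) fail.

**Case 2: 3(b) without 3(a).** Let $\Theta=[-1,2]$, with the uniform prior. Put $w(\theta)=|\theta|/2$ for $\theta\le1$ and $w(\theta)=(\theta-1)^2/2$ for $\theta>1$. Let $\xi=0$ with probability $1-w(\theta)$, and otherwise let $\xi$ be normal with mean $\theta/w(\theta)$ and variance $1$. Here $\mu$ is Lebesgue measure plus a unit mass at $0$. Then $l(\theta)=\theta$. Also $K(\theta)=-\log(1-w(\theta))\to0$ as $\theta\to0$, so 3(b) holds.

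The data are all zero, so the likelihood is $(1-w(\theta))^n$. Its integral over $[-1,1]$ is at most $4/n$. On $(1,1+n^{-1/2}]$ it is at least $(1-\frac1{2n})^n\ge\frac12$. Hence $G_n([-1,1])\le8/\sqrt n\to0$, although $l(\theta^c)=0$. Again both (i) and (ii) fail.

## 5 Conclusion and future directions

For a compact parameter set, a continuous response, a weakly continuous model and a prior with KL support at the truth, all four risk objectives converge almost surely at each fixed decision. The proof uses a geometric series, one change of measure, the strong law and a finite cover. The added regularity cannot be omitted, since the two printed assumptions of Zhou and Xie admit counterexamples.

The conditions given here are sufficient, and we do not claim that they are necessary. Two directions remain. One is whether selecting a single parameter also gives short proofs of convergence rates. The other is whether it can be adapted to misspecified input models, where the KL divergence from the truth is bounded away from zero.
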